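# Anytime Safe Routing with Label-Free Accuracy Guarantees: Minimax Rates for Black-Box Routers

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers that choose between a thinking and a non-thinking model are usually certified by how often they disagree with the thinking model. When answers are sampled, this can force thinking on almost every query, even if few need it. We study the guarantee that disagreement stands in for: with probability $1-\alpha$, exact-match accuracy stays within $\epsilon$ of the thinking model's at all times, for every ground truth and without labels. We determine its cost for i.i.d. queries, fixed $\epsilon\le1/2$ and $\alpha\le1/8$, and routers that see a query only through the two models. Against any nontrivial convex class of acceptance rules containing the constants, the minimax number of excess thinking calls over a long horizon $T$ is $T\delta_T$, up to a factor $O(\log^{4/3}T)$. Here $\delta_T$ is the scale $\delta$ at which the fat-shattering dimension crosses $T\delta^3$. For rules monotone in an uncertainty score, the rate is exactly $\Theta(T^{3/4})$, whereas disagreement can be controlled at excess cost $\tilde O(T^{2/3})$. Any fixed cap on thinking calls per query makes the worst-case excess linear. A betting guard adds a cumulative accuracy guarantee on arbitrary streams without changing the i.i.d. upper bounds.

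## 1. Introduction

Long reasoning traces are expensive, and many queries do not need them. A router can save computation by accepting a non-thinking model's answer when its uncertainty score is low. The difficulty is to bound the accuracy lost, since correct answers are unavailable in deployment.

PAC reasoning (Zeng et al., 2025) and its online successor B-PAC (Yu et al., 2026) treat the thinking model's answer as the label. Yu et al. identify control relative to the ground truth as the ultimate goal, and explain that the lack of labels leads them to this substitute. For a deterministic thinking model, disagreement is the best label-free bound on lost accuracy. Reasoning models, however, are sampled, and on hard queries they disagree with themselves. Two models with the same answer distribution are equally accurate however often they disagree. In Example 2.3, controlling disagreement at level $0.02$ requires thinking on 95% of queries, while thinking on one sixth of them loses no accuracy under any ground truth. This raises the question: *how much thinking is needed to guarantee accuracy itself, at all times and without labels?*

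The relevant risk is an average over queries of a maximum over answers. It is nonlinear in the routing rule, and one thinking call per query cannot identify it. We propose *chained audit routing*, which samples both models repeatedly on a few queries. Many shallow audits compare coarse approximations of the rules, and a few deep audits compare fine ones.

Our lower bound shows that the method is optimal up to logarithms for every nontrivial convex class containing the constants. In the hard instances, the thinking calls made in ordinary service carry no information about the best rule.

Our contributions, for black-box routers and exact-match accuracy, are as follows.

1. For i.i.d. queries, we characterize the minimax excess cost against these classes by the fat-shattering dimension, up to a factor $O(\log^{4/3}T)$ (Theorems 4.2–4.4). The rate is $\Theta(T^{3/4})$ for monotone rules and $\Theta(T^{(d+2)/(d+3)})$ for Lipschitz rules of $d$ scores. The upper bounds do not depend on the number of possible answers.
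2. We show that a valid router making at most one thinking call per query must control disagreement. A cap of $k$ calls forces worst-case excess cost $\Omega(T/k)$ (Theorem 4.7).
3. We control the cumulative accuracy gap on arbitrary streams, while keeping the i.i.d. upper bounds (Theorem 5.1).

## 2. Problem Setup

Let $\mathcal Y=\{0,1,2,\dots\}$ index final answers, with equivalent answers identified. On a query $x$, a *thinking call* returns $F\sim p_x$. A *non-thinking call* returns $(\tilde Y,U)\sim q_x$, an answer and a score in a Borel set $\mathcal U\subseteq\mathbb R^d$. As in B-PAC, the score may depend on the sampled answer. Calls are independent given the query. Except in Section 5, the queries $X_1,X_2,\dots$ are i.i.d. An *instance* consists of their law and the kernels $p$ and $q$.

In round $t$, a *router* adaptively makes finitely many calls on $X_t$ and returns one of the generated answers. It sees $X_t$ only through these calls. Let $\mathcal F_t$ contain its observations and random choices through round $t$. Let $r_{t,x}$ be the law of its answer given $\mathcal F_{t-1}$ and $X_t=x$.

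A ground truth is a kernel $\tau(y\mid x)$, whose label is independent of the calls and the router's coins given the query. The router's accuracy in round $t$ falls short of the thinking model's by
$$\mathbb E_X\sum_y\tau(y\mid X)\{p_X(y)-r_{t,X}(y)\}.$$
This is largest when $\tau$ selects a maximizing answer. One exists because $p_x-r_{t,x}$ is summable with sum zero. The exact worst-case accuracy gap is therefore
$$\Delta_t=\mathbb E_X\max_y\{p_X(y)-r_{t,X}(y)\}.$$

**Definition 2.1 (Anytime accuracy).** For $\epsilon,\alpha\in(0,1)$, a router is *anytime $(\epsilon,\alpha)$-accurate* if, on every instance,
$$\mathbb P(\forall t\ge1:\Delta_t\le\epsilon)\ge1-\alpha.$$

A *rule* is a measurable function $a:\mathcal U\to[0,1]$. It draws $(\tilde Y,U)$, returns $\tilde Y$ with probability $a(U)$, and otherwise returns a thinking answer. With $e_y$ the unit vector of answer $y$, put
$$v_x(a)=\mathbb E[a(U)(e_F-e_{\tilde Y})\mid X=x],\qquad d_x(a)=\max_y v_x(a)_y.$$
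The vector $v_x(a)$ is $p_x$ minus the rule's output law. The rule's risk and cost are thus
$$\Delta(a)=\mathbb E\,d_X(a),\qquad c(a)=1-\mathbb E\,a(U).$$
Note that $\Delta(sa)=s\Delta(a)$ for $s\in[0,1]$.

Fix a pointwise measurable class $\mathcal A$ of rules containing $0$, and let $c^*=\inf\{c(a):a\in\mathcal A,\ \Delta(a)\le\epsilon\}$. Let $c_t$ be the expected number of thinking calls in round $t$ given $\mathcal F_{t-1}$, audits included. The *excess cost* and its minimax value are
$$R_T=\sum_{t\le T}(c_t-c^*),\qquad \mathfrak M_T(\mathcal A)=\inf_{\text{routers}}\ \sup_{\text{instances}}\mathbb E(R_T)_+ .$$
The infimum is over anytime $(\epsilon,\alpha)$-accurate routers. The positive part prevents a router from profiting from its failure event.

**Remark 2.2 (Disagreement).** We always have $\Delta(a)\le\mathbb E[a(U)\mathbb I\{F\ne\tilde Y\}]$, with equality when every $p_x$ is a point mass. Under 0–1 loss, B-PAC controls the right side for the rules $a=(1-\rho)\mathbb I\{U<u\}$.

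**Example 2.3.** Let $F$ be Bernoulli$(0.6)$ on every query, and let $(\tilde Y,U)$ be $(1,0)$ or $(0,1)$ with equal probability. Under the monotone rule $a(0)=1$, $a(1)=2/3$, accepted answers are Bernoulli$(0.6)$. Hence $\Delta(a)=0$ and $c(a)=1/6$. Any answer chosen without thinking disagrees with $F$ with probability at least $0.4$, so controlling disagreement costs at least $1-2.5\epsilon$. Hard thresholds are also inadequate: every rule $(1-\rho)\mathbb I\{U<u\}$ with $\Delta\le\epsilon$ costs at least $1-10\epsilon$.

**Complexity of a class.** Points $u_1,\dots,u_m$ are *$\gamma$-shattered* if there are levels $b_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $a\in\mathcal A$ has $\sigma_i(a(u_i)-b_i)\ge\gamma$ for all $i$. Let $\operatorname{fat}(\gamma)$ be the supremum of such $m$, and define
$$\delta_T=\sup\big\{\gamma>0:\ \max\{1,\operatorname{fat}(\gamma)\}\ge T\gamma^3\big\}\in[T^{-1/3},1].$$
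Let $H(\eta)$ be the supremum of $\log|\mathcal B|$ over sets $\mathcal B\subseteq\mathcal A$ that are $\eta$-separated in $L^2(Q)$ for some finitely supported probability measure $Q$.

## 3. Chained Audit Routing

### 3.1 Routing and Auditing Mechanism

Time is divided into epochs of length $2n$, for $n=1,2,4,\dots$. Each epoch serves one rule and learns the rule for the next. The first epoch serves $a\equiv0$. Every round records the score of its serving non-thinking call.

A *level-$j$ audit* makes $4^j$ additional calls to each model on the current query. It does not affect the returned answer. For every rule $a$, it provides
$$g_j(a)=\max_y\ 4^{-j}\sum_{i=1}^{4^j}a(U_i)\big(\mathbb I\{F_i=y\}-\mathbb I\{\tilde Y_i=y\}\big).$$
For $j\ge1$, its first $4^{j-1}$ pairs also provide $g_{j-1}(a)$.

### 3.2 Rule Selection by Chained Audits

An epoch has a depth $J$ and a resolution $\eta_n=2^{-J}$, specified in Section 3.3.

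**Step 1: Nets.** Let $\|\cdot\|_n$ be the empirical $L^2$ norm of the epoch's first $n$ scores. For $0\le j\le J$, choose a maximal $2^{-j}$-separated set $\mathcal A_j\subseteq\mathcal A$ in this norm. Let $\pi_ja$ be a nearest point to $a$ in $\mathcal A_j$.

**Step 2: Audits.** In the second half of the epoch, assign $b_j$ blocks of $m_j$ rounds to level $j$. All blocks are disjoint and fixed in advance. In each such round, run a level-$j$ audit and compute
$$W_j(a)=g_j(\pi_ja)-g_{j-1}(\pi_{j-1}a),\qquad a\in\mathcal A_J,$$
omitting the second term when $j=0$. Let $\hat W_j(a)$ be a median of the $b_j$ block means, and put $\hat\Delta(a)=\sum_{j=0}^J\hat W_j(a)$.

**Step 3: Selection.** Let $\hat c(a)$ be the average of $1-a(U)$ over the $n$ serving scores of the second half. Choose $\tilde a\in\mathcal A_J$ minimizing $\hat c$ subject to $\hat\Delta(\tilde a)\le\epsilon+35\eta_n$. If no rule qualifies, take $\tilde a=0$. The next epoch serves
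$$\hat a=\frac{\epsilon}{\epsilon+67\eta_n}\,\tilde a.\tag{1}$$

**Explanation.** A level-$j$ audit has noise of order $2^{-j}$, so it need not distinguish rules closer than $2^{-j}$. Refining the rule and the sample size together makes $W_j$ of order $2^{-j}$. Deep audits are expensive, but few are needed.

### 3.3 Parameter Selection

Set
$$\ell=\log(12n^2/\alpha),\qquad h_j=2H(2^{-j-6})+\ell,\qquad S_J=\sum_{j=0}^Jh_j^{1/3}.$$
Let $J$ be the largest nonnegative integer satisfying
$$288\cdot8^JS_J^3\le n,\tag{2}$$
and take
$$b_j=\lceil8h_j\rceil,\qquad m_j=\big\lceil4^{J-j}S_J^2h_j^{-2/3}\big\rceil.$$
If no $J$ satisfies (2), run no audits and set $\eta_n=1$ and $\hat a=0$.

The number of thinking calls spent on audits is
$$\sum_jb_jm_j4^j\le18\cdot4^JS_J^3\le n\eta_n.\tag{3}$$
In particular, the audits fit into $n$ rounds. They use equally many non-thinking calls.

## 4. Theoretical Analysis

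Proofs are in Appendix A.

### 4.1 Safety

**Lemma 4.1 (One epoch).** With probability at least $1-\alpha/(2n)$, the rule learned in the epoch of length $2n$ satisfies $\Delta(\hat a)\le\epsilon$ and $c(\hat a)\le c^*+72\eta_n/\epsilon$.

The failure probabilities sum to $\alpha$, which proves the following theorem.

**Theorem 4.2 (Safety).** Chained audit routing is anytime $(\epsilon,\alpha)$-accurate.

### 4.2 Efficiency

**Theorem 4.3 (Upper bound).** On every instance and for every $T$, chained audit routing satisfies
$$\mathbb E(R_T)_+\le C_\alpha\,\epsilon^{-1}\,T\delta_T\log^{4/3}(2T).$$
If $H(\eta)\le K\eta^{-\beta}$ on $(0,1]$ for some $\beta>0$, then also
$$\mathbb E(R_T)_+\le C_{\alpha,K,\beta}\,\epsilon^{-1}\,T^{(2+\beta)/(3+\beta)}.$$

Convexity is not required here. B-PAC's family of rules has $\operatorname{fat}(\gamma)\le2$, so the excess cost against it is $\tilde O(T^{2/3})$.

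### 4.3 Optimality

Call $\mathcal A$ *regular* if it is convex and contains $0$, $1$ and some nonconstant rule. Convexity means that one may randomize between rules.

**Theorem 4.4 (Lower bound).** Let $\mathcal A$ be regular, $\epsilon\le1/2$ and $\alpha\le1/8$. For every $T\ge T_0(\mathcal A)$ and every anytime $(\epsilon,\alpha)$-accurate router, there is an instance with three answers on which
$$\mathbb P\big(R_T\ge\epsilon T\delta_T/1200\big)\ge1/8.$$
The router may know $T$, make unlimited non-thinking calls, and use procedures outside $\mathcal A$.

**Corollary 4.5 (Minimax rates).** Fix $\epsilon\le1/2$ and $\alpha\le1/8$. For every regular class and all large $T$,
$$T\delta_T\ \lesssim\ \mathfrak M_T(\mathcal A)\ \lesssim\ T\delta_T\log^{4/3}T,$$
with constants depending only on $\epsilon$ and $\alpha$. Moreover:

1. For the non-increasing rules on $[0,1]$, $\mathfrak M_T=\Theta(T^{3/4})$.
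2. For the 1-Lipschitz rules on $[0,1]^d$ with $d$ fixed, $\mathfrak M_T=\Theta(T^{(d+2)/(d+3)})$.
3. For a regular class, $\mathfrak M_T=o(T)$ if and only if $\operatorname{fat}(\gamma)<\infty$ for every $\gamma>0$.

**Remark 4.6 (Sampling changes the exponent).** Disagreement is linear in $a$, and every monotone rule is a mixture of indicators of half-lines. By the Dvoretzky–Kiefer–Wolfowitz inequality, $m$ level-zero audits estimate disagreement and cost uniformly over monotone rules to within $O(\sqrt{\ell/m})$. Taking $m=\lceil n^{2/3}\rceil$ and selecting as in Step 3 gives excess cost $\tilde O(T^{2/3})$ for the disagreement problem. By Remark 2.2, the same holds for our problem when the thinking model is known to be deterministic.

### 4.4 Necessity of Repeated Calls

**Theorem 4.7.** Consider an anytime $(\epsilon,\alpha)$-accurate router that makes at most $k$ thinking calls per query.

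1. Suppose $k=1$. Let $\hat Y_t$ be its answer, and let $F_t$ be the thinking answer, drawn whether or not it is requested. On every instance, with probability at least $1-\alpha$, we have $\mathbb P(\hat Y_t\ne F_t\mid\mathcal F_{t-1})\le\epsilon$ for all $t$.
2. Suppose $\epsilon\le1/2$ and $\mathcal A$ contains the constant rules. On some instance, with probability at least $1-\alpha$, we have $R_T\ge c_0T/k$ for all $T$. Here $c_0>0$ is absolute.

Thus no change to B-PAC's bets or exploration schedule can close the gap in Example 2.3.

## 5. Extensions to Non-Stationary Data

### 5.1 A Betting Guard

Now let $X_t$ be chosen with knowledge of everything before round $t$. Consider an epoch of length $N=2n$ with serving rule $a$, and number its rounds $1,\dots,N$. Set
$$L=\lceil\tfrac13\log_2N\rceil,\quad\rho=\tfrac12N^{-1/3},\quad V=\frac{18(L+1)}{\rho},\quad\lambda=\sqrt{\frac{2\ell}{NV}},\quad w=\sqrt{2NV\ell}.$$

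In each round, run at most one further audit, choosing level $j\in\{0,\dots,L\}$ with probability $\rho4^{-j}$. If level $j$ is chosen, put
$$Z_t=\frac{g_j(a)-g_{j-1}(a)}{\rho4^{-j}},\qquad g_{-1}=0.$$
If none is chosen, put $Z_t=0$. Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ be the influence function of Catoni (2012). Starting from $G_0=0$, define
$$s_t=\mathbb I\{G_{t-1}+w+1\le\epsilon t\},\qquad G_t=G_{t-1}+s_t\,\psi(\lambda Z_t)/\lambda.$$
The guarded router serves $a$ when $s_t=1$ and the rule $0$ otherwise.

### 5.2 Safety for Non-Stationary Data

**Theorem 5.1.** On every adaptively chosen stream, the guarded router satisfies
$$\mathbb P\Big(\forall T:\ \sum_{t\le T}\max_y\{p_{X_t}(y)-r_{t,X_t}(y)\}\le\epsilon T\Big)\ge1-\alpha.$$
On i.i.d. streams, it also satisfies Theorems 4.2 and 4.3.

This bounds the unweighted gap of the rules actually served. Theorem 5.1 of Yu et al. (2026) concerns a bet-weighted average of the losses that the current threshold would have incurred in the past.

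## 6. Related Work

**Safe efficient reasoning.** The online setting and the form of Definition 2.1 come from Yu et al. (2026), who build on Zeng et al. (2025). Their efficiency theorem concerns a quadratic proxy for the betting wealth and does not bound thinking calls. Xu et al. (2024) study anytime-valid risk control with actively requested labels, and Balachandran (2026) certifies model updates by labeling disagreements. Chen (2026) examines how stochastic decoding affects routing oracles. Speculative decoding (Leviathan et al., 2023) preserves a target model's output distribution using its token probabilities. Our routers observe only sampled final answers from the thinking model.

**Nested estimation and chaining.** For a fixed rule, $\Delta(a)$ is a nested expectation. Giles and Goda (2019) estimate such quantities by multilevel Monte Carlo, and sharp rates are the subject of recent work (Dewasurendra, 2026). We claim no new rate for a single nested expectation. Our problem is to optimize a cost under a nested constraint, over an infinite class and with safety throughout.

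Single-level sampling, as analyzed by Hu et al. (2020), gives a bound of order $H(\eta)\eta^{-4}$ on the calls needed for an $\eta$-net. For polynomial entropy, chained audits need order $H(\eta)\eta^{-2}$. Refining parameter grids across Monte Carlo levels goes back to Heinrich (2001), and robust estimation along a chain appears in Bartl and Mendelson (2025). The guard uses randomized levels (Rhee and Glynn, 2015) and Catoni-type supermartingales (Wang and Ramdas, 2023). Lee and Valiant (2021) prove related lower bounds for adaptively sampled populations of coins.

## 7. Conclusion

Accuracy relative to a sampled thinking model can be guaranteed without labels, sometimes with far less thinking than agreement requires. For regular classes and i.i.d. queries, the fat-shattering dimension determines the cost of learning to do so, up to logarithms. For monotone rules that cost is $\Theta(T^{3/4})$.

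**Limitations.** We count calls rather than tokens, and we do not treat partial credit. The lower bounds concern routers that see queries only through answers and scores. The general characterization leaves a logarithmic gap and is not sharp in $\epsilon$. The method searches nets that may be exponentially large, its constants are not optimized, and we report no experiments.

## Appendix A. Technical Proofs

### A.1 Preliminary Lemmas

Write $\|f\|=(\mathbb Ef(U)^2)^{1/2}$. We use four known facts.

**(F1)** (Györfi et al., 2002, Theorem 11.2.) Let $\mathcal G$ be a class of functions bounded in absolute value by 1. Suppose its $L^2$ covering number at radius $\sqrt2\eta/24$ is at most $N$ on every sample of size $2n$. Then
$$\mathbb P(\exists f\in\mathcal G:\|f\|>2\|f\|_n+\eta)\le3Ne^{-n\eta^2/288}.$$

**(F2)** (Mendelson and Vershynin, 2003, Theorem 1.) For absolute constants $C,c>0$ and $0<\eta<1$, we have $H(\eta)\le C\operatorname{fat}(c\eta)\log(2/\eta)$.

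**(F3)** Take $b$ blocks of $m$ i.i.d. variables with variance at most $s^2$. A median of the block means is within $2s/\sqrt m$ of the mean, except with probability $e^{-b/8}$. This follows from Chebyshev's and Hoeffding's inequalities.

**(F4)** (Cai and Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|s|$.) There is $c>0$ with the following property. For each $k\ge1$, there are two symmetric laws on $[-1,1]$ with the same first $k$ moments whose first absolute moments differ by at least $c/k$.

**Lemma A.1.** For all $x,j,a,a'$,
$$\mathbb E[g_j(a)\mid x]\ge d_x(a),\qquad\mathbb E[(g_j(a)-d_x(a))^2\mid x]\le2\cdot4^{-j},$$
and $\mathbb E(d_X(a)-d_X(a'))^2\le\|a-a'\|^2$.

*Proof.* Given $x$, the vector maximized in $g_j(a)$ is an average of $4^j$ independent vectors in $\ell^2(\mathcal Y)$. Each has mean $v_x(a)$ and squared norm at most 2. The supremum of the coordinates is convex and 1-Lipschitz on $\ell^2$, which gives the first two claims. Each coordinate of $v_x(a)-v_x(a')$ has absolute value at most $\mathbb E[|a(U)-a'(U)|\mid x]$. Jensen's inequality gives the third claim. ∎

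**Lemma A.2.** Suppose a randomized procedure adaptively calls a Bernoulli$(z+\theta)$ source and then returns an answer. Let $\nu(\theta)$ be its expected number of calls, and put $e(\theta)=z+\theta-\mathbb P_\theta(\text{answer}=1)$. If $\theta'<\theta$ and $\theta''\in[\theta',\theta]$, then
$$|e(\theta)|+|e(\theta')|\ge(\theta-\theta')(1-\nu(\theta'')).$$
Also, its worst-case accuracy gap relative to the source is at least $|e(\theta)|$.

*Proof.* Couple the runs at $\theta'$, $\theta''$ and $\theta$ by sharing all other randomness and generating call $i$ from a common uniform variable $\xi_i$. They coincide until a call has $\xi_i\in(z+\theta',z+\theta]$. The decision to make call $i$ is independent of $\xi_i$. Hence the run at $\theta''$ makes such a call with probability at most $(\theta-\theta')\nu(\theta'')$. This gives $e(\theta)-e(\theta')\ge(\theta-\theta')(1-\nu(\theta''))$. Finally, the gap at answer 1 is $e(\theta)$, and the gap at answer 0 is at least $-e(\theta)$. ∎

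### A.2 Proof of Lemma 4.1

The claim is trivial if no $J$ satisfies (2). Otherwise write $\eta=\eta_n$. By (2), $n\eta^2/288\ge h_J$.

Apply (F1) to $\mathcal A-\mathcal A$, with $N=e^{2H(\eta/64)}$. Except with probability $3e^{-\ell}$,
$$\|a-\pi_ja\|\le2\cdot2^{-j}+\eta\le3\cdot2^{-j}\qquad\text{for all }a\in\mathcal A,\ j\le J.\tag{4}$$
Condition on a first half for which (4) holds. The nets are now fixed, and the data of the second half are independent of them.

By Lemma A.1 and (4), the $L^2$ distance between $g_j(\pi_ja)$ and $d_X(a)$ is at most $(\sqrt2+3)2^{-j}\le5\cdot2^{-j}$. Therefore $\mathbb EW_j(a)^2\le(15\cdot2^{-j})^2$ for $j\ge1$. The same bound holds for $j=0$, since $|W_0|\le1$.

There are at most $e^{2H(2^{-j})}$ pairs $(\pi_ja,\pi_{j-1}a)$. By (F3) and a union bound, except with probability $e^{-\ell}$ at each level,
$$|\hat W_j(a)-\mathbb EW_j(a)|\le\frac{30\cdot2^{-j}}{\sqrt{m_j}}\le30\eta\,\frac{h_j^{1/3}}{S_J}\qquad\text{for all }a\in\mathcal A_J.$$
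For $a\in\mathcal A_J$, the means telescope to $\mathbb Eg_J(a)$, which is within $2\eta$ of $\Delta(a)$. Hence $|\hat\Delta-\Delta|\le32\eta$ on $\mathcal A_J$.

Hoeffding's inequality gives $|\hat c-c|\le\eta$ on $\mathcal A_J$, except with probability $2e^{H(\eta)-2n\eta^2}\le2e^{-\ell}$. The total failure probability is at most $(J+6)e^{-\ell}\le\alpha/(2n)$.

Suppose none of these failures occurs, and let $a\in\mathcal A$ satisfy $\Delta(a)\le\epsilon$. By (4), $\Delta(\pi_Ja)\le\epsilon+3\eta$ and $c(\pi_Ja)\le c(a)+3\eta$. Thus $\pi_Ja$ qualifies in Step 3. It follows that $c(\tilde a)\le c^*+5\eta$ and $\Delta(\tilde a)\le\epsilon+67\eta$. The scaling in (1) reduces the risk to at most $\epsilon$ and adds at most $67\eta/\epsilon$ to the cost. ∎

### A.3 Proof of Theorem 4.3

The rule learned in the epoch of length $2n$ is served for $4n$ rounds. A failure in Lemma 4.1 therefore contributes at most $2\alpha$ in expectation. Since $n\eta_n\ge1$, Lemma 4.1 and (3) give
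$$\mathbb E(R_T)_+\le\frac C\epsilon\sum_{n\le T}n\eta_n,\tag{5}$$
where $n$ ranges over powers of 2.

Write $\eta=\eta_n$, and take $J=0$ if (2) has no solution. Maximality of $J$ gives
$$n\eta^3\le2304\,S_{J+1}^3.\tag{6}$$
Both $J+2$ and $\ell$ are at most $C_\alpha\log(2n)$.

**General classes.** By (F2), for an absolute $c'>0$,
$$S_{J+1}^3\le(J+2)^3h_{J+1}\le C_\alpha\max\{1,\operatorname{fat}(c'\eta)\}\log^4(2n).$$
If $c'\eta>2\delta_n$, the maximum is at most $\max\{1,\operatorname{fat}(2\delta_n)\}<8n\delta_n^3$. Then (6) gives $\eta\le C_\alpha\delta_n\log^{4/3}(2n)$. This bound also holds when $c'\eta\le2\delta_n$.

Let $n\le T$. If $\gamma$ qualifies in the definition of $\delta_n$, then $(n/T)^{1/3}\gamma$ qualifies for $\delta_T$. Hence $n\delta_n\le n^{2/3}T^{1/3}\delta_T$. Summing in (5) proves the first bound.

**Polynomial entropy.** Summing a geometric series gives $S_{J+1}\le C(\eta^{-\beta/3}+\log^{4/3}(2n))$. By (6),
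$$\eta\le C\max\{n^{-1/(3+\beta)},\ n^{-1/3}\log^{4/3}(2n)\}\le C'n^{-1/(3+\beta)}.$$
Summing in (5) proves the second bound. ∎

### A.4 Proof of Theorem 4.4

**Step 1: A cube of rules.** Put $\zeta=\delta_T/2\le1/2$, so that $\max\{1,\operatorname{fat}(\zeta)\}\ge T\zeta^3$. Restrict $\mathcal A$ to two points where some rule takes different values. The restriction contains a nondegenerate triangle, so $\operatorname{fat}(\zeta_0)\ge2$ for some $\zeta_0>0$.

Let $T>\zeta_0^{-3}$. Then either $\zeta\le\zeta_0$ or $T\zeta^3>1$, and in both cases $\operatorname{fat}(\zeta)\ge2$. We can therefore choose $\zeta$-shattered points $u_1,u_1',\dots,u_M,u_M'$ with $M\ge\max\{1,T\zeta^3/3\}$.

The restriction of $\mathcal A$ to these points contains the cube of half-width $\zeta$ around the shattering levels $b$. Indeed, for every direction $\xi$, some shattering rule has $\langle\xi,a-b\rangle\ge\zeta\|\xi\|_1$. No hyperplane can then separate a point of the cube from the convex hull of the shattering rules.

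Since $3/4+a/4\in\mathcal A$ whenever $a\in\mathcal A$, the restriction also contains a cube of half-width $\zeta/4$ inside $[3/4,1]^{2M}$. Denote its center by $(w_i,w_i')_{i\le M}$, and set
$$\bar w_i=\frac{w_i+w_i'}2,\qquad\bar w=\frac1M\sum_i\bar w_i,\qquad z_i=\frac{w_i}{2\bar w_i}\in\Big[\frac37,\frac47\Big],\qquad\gamma=\frac{\epsilon\zeta}4,\qquad\mu=\frac\epsilon{\bar w}.$$
Then $\epsilon\le\mu\le2/3$ and $\gamma\le\epsilon/8$. Define $\omega\in(0,\mu)$ by $\omega+(1-\omega)\gamma=\mu$.

**Step 2: The instances.** Fix $\sigma\in\{\pm1\}^M$. Each query has a uniformly distributed type $i$, which we reveal to the router. A non-thinking call returns $(1,u_i)$ or $(0,u_i')$ with equal probability.

With probability $\omega$, the query is *opaque*, meaning that the thinking model always answers 2. Otherwise its thinking answers are Bernoulli$(z_i+\theta)$. The hidden offset $\theta$ is drawn once per query:
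$$\theta=\sigma_i\gamma\ \text{ with probability }2/3,\qquad\theta=-2\sigma_i\gamma\ \text{ with probability }1/3.$$
Its mean is zero, and its median is $\sigma_i\gamma$.

Since $2\gamma\le\zeta/4$, there is a rule $a_\sigma\in\mathcal A$ with
$$a_\sigma(u_i)=w_i+2\bar w_i\sigma_i\gamma,\qquad a_\sigma(u_i')=w_i'-2\bar w_i\sigma_i\gamma.$$
On type $i$, it accepts with probability $\bar w_i$, and accepted answers are Bernoulli$(z_i+\sigma_i\gamma)$. Its gap is $\bar w_i$ on opaque queries and $\bar w_i|\theta-\sigma_i\gamma|$ on the others. Thus $\Delta(a_\sigma)=\bar w\mu=\epsilon$, and $c^*\le1-\bar w$.

**Step 3: One round of an arbitrary router.** Fix the history before round $t$ and a type $i$. Let $A_i$ be the probability of making no thinking call. It does not depend on the hidden state of the query. Let $D_i$ be the expected number of thinking calls after the first, under instance $\sigma$. We may assume $D_i<\infty$, since otherwise $c_t=\infty$.

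Define $e$ and $\nu$ as in Lemma A.2 for the router's procedure on this type, and put
$$\phi_\pm=\tfrac23|e(\pm\gamma)|+\tfrac13|e(\mp2\gamma)|,\qquad\kappa=\max\{0,\ 1-\nu(\gamma),\ 1-\nu(-\gamma)\}.$$
Lemma A.2 gives $|e(\theta)|+|e(\theta')|\ge\kappa(\theta-\theta')$ whenever $\theta'\le-\gamma$ and $\theta\ge\gamma$. Consequently
$$\phi_\pm\ge\kappa\gamma,\qquad\phi_++\phi_-\ge\tfrac83\kappa\gamma.$$

Let $\hat\sigma_{t,i}$ be the sign with the smaller $\phi$, choosing $+$ in a tie. This is a function of the history alone. With $I_i=\mathbb I\{\hat\sigma_{t,i}\ne\sigma_i\}$, we obtain $\phi_{\sigma_i}\ge\kappa\gamma(1+I_i/3)$. Counting repeated calls only on queries with $\theta=\sigma_i\gamma$ gives
$$D_i\ge\tfrac23(1-\omega)\{\nu(\sigma_i\gamma)-(1-A_i)\}\ge\tfrac23(1-\omega)(A_i-\kappa).$$

On an opaque query the gap is at least $A_i$, because only a thinking call generates answer 2. The risk on type $i$ is therefore at least
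$$\omega A_i+(1-\omega)\phi_{\sigma_i}\ \ge\ \mu A_i+\tfrac13(1-\omega)\gamma A_iI_i-2\gamma D_i.\tag{7}$$

Write $\langle\cdot\rangle_t$ for the average over types, and put
$$\chi_t=c_t-(1-\bar w)=\bar w-\langle A\rangle_t+\langle D\rangle_t.$$
Then $R_T\ge\sum_{t\le T}\chi_t$. Suppose $\Delta_t\le\epsilon=\mu\bar w$. Average (7), divide by $\mu$, and use $2\gamma/\mu\le1/2$ and $(1-\omega)/\mu\ge1/2$. This gives
$$\chi_t\ge\tfrac12\langle D\rangle_t+\tfrac\gamma6\langle AI\rangle_t\ge0.\tag{8}$$
Also, $\langle AI\rangle_t\ge\langle I\rangle_t-(1-\langle A\rangle_t)$ and $1-\langle A\rangle_t\le c_t\le\chi_t+1/4$. Substituting in (8) yields
$$2\chi_t\ge\tfrac\gamma6\big(\langle I\rangle_t-\tfrac14\big).\tag{9}$$

**Step 4: Only repeated calls reveal $\sigma$.** Draw $\sigma$ uniformly, set $B=M/(4000\gamma^2)$, and consider the events
$$E=\Big\{\sum_{t\le T}\langle I\rangle_t<T/3\Big\},\qquad E'=\Big\{\sum_{t\le T}\langle D\rangle_t\le B\Big\}.$$

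Let $Q$ be the law of $\sigma$ and the transcript when all offsets are replaced by zero. Under $Q$, the transcript is independent of $\sigma$. Given the transcript, the time averages of $I_i$ are then independent across $i$, lie in $[0,1]$, and are symmetric about $1/2$. Symmetry and Hoeffding's inequality give
$$Q(E)\le\min\{1/2,\ e^{-M/18}\}.$$

Define a hybrid law $\tilde P$ as follows. Round $t$ follows instance $\sigma$ as long as $\sum_{s\le t}\langle D\rangle_s\le B$, and all remaining rounds have zero offsets. This condition is determined by $\sigma$ and the history before round $t$. The true law and $\tilde P$ agree on $E'$.

Non-thinking calls have the same conditional law under $\tilde P$ and $Q$. So does the first thinking call on each query, because $\mathbb E\theta=0$. That call reveals whether the query is opaque. On a non-opaque query, every later call has conditional success probability within $2\gamma$ of $z_i$. Its relative entropy against Bernoulli$(z_i)$ is at most $4\gamma^2/(z_i(1-z_i))\le17\gamma^2$. The expected number of such calls before the switch is at most $B$. By the chain rule,
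$$\mathrm{KL}(\tilde P\|Q)\le17\gamma^2B<M/200.$$

If $\tilde P(E)\ge3/4$, Pinsker's inequality and data processing would give
$$\mathrm{KL}(\tilde P\|Q)\ge\max\{1/8,\ M/24-\log2\}\ge M/200.$$
Hence $\mathbb P(E\cap E')\le\tilde P(E)<3/4$.

**Step 5: Conclusion.** For some $\sigma$, with probability at least $1/4-\alpha\ge1/8$, all rounds satisfy $\Delta_t\le\epsilon$ and one of $E,E'$ fails. If $E'$ fails, (8) gives $R_T\ge B/2\ge\zeta T/375$. If $E$ fails, (9) gives $R_T\ge\gamma T/144=\epsilon\zeta T/576$. Both bounds exceed $\epsilon T\delta_T/1200$. ∎

### A.5 Proof of Corollary 4.5

The general bounds follow from Theorems 4.2–4.4.

The monotone and Lipschitz classes are regular. They satisfy $H(\eta)=O(\eta^{-\beta})$ with $\beta=1$ and $\beta=d$, respectively (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.7.1). Monotone rules $\gamma$-shatter $\lfloor1/(2\gamma)\rfloor$ increasing points at the levels $1-(2i-1)\gamma$. Lipschitz rules $\gamma$-shatter a $2\gamma$-separated grid at level $1/2$, by Lipschitz extension and clipping. In both cases $\delta_T\gtrsim T^{-1/(3+\beta)}$, which matches the second bound of Theorem 4.3.

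If $\operatorname{fat}(\gamma)=\infty$, then $\delta_T\ge\gamma$ for all $T$, and the excess cost is linear. If the dimension is finite at every scale, so is $H$, by (F2). Every fixed $J$ then satisfies (2) for large $n$. Thus $\eta_n\to0$, and (5) is $o(T)$. ∎

### A.6 Proof of Theorem 4.7

**Part 1.** Given an instance, construct another whose query is $(X,F)$ and whose thinking model returns $F$ deterministically. A router with one thinking call per query has the same transcript law on both. On the second instance, $\Delta_t=\mathbb P(\hat Y_t\ne F_t\mid\mathcal F_{t-1})$. Its guarantee on that instance gives the claim.

**Part 2.** Take the two laws in (F4), with first absolute moments $t_0<t_1$. In instance $i\in\{0,1\}$, the non-thinking answer is a fair bit with a constant score. A query is opaque with probability $\epsilon$. Otherwise its thinking answers are Bernoulli$(1/2+\theta)$, where $4\theta/\epsilon$ has law $i$. Put $\mu_i=\epsilon\{1+(1-\epsilon)t_i/4\}$.

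On instance 0, the constant rule $\epsilon/\mu_0$ has risk $\epsilon$, so $c^*\le1-\epsilon/\mu_0$.

On instance 1, define $A$ and $D$ as in Step 3 above. Apply Lemma A.2 to the pair $\pm\theta$, taking each endpoint as $\theta''$ and averaging. By symmetry, $\mathbb E|e(\theta)|\ge\mathbb E[|\theta|(1-\nu(\theta))]$. Here $1-\nu(\theta)$ equals $A$ minus the expected number of repeated calls at $\theta$. Since $|\theta|\le\epsilon/4$, it follows that $\Delta_t\ge\mu_1A-\epsilon D/4$. Thus $\Delta_t\le\epsilon$ implies
$$c_t=1-A+D\ge1-\epsilon/\mu_1.$$

The first $k$ thinking answers on a query have the same joint law in both instances. The sequence $(c_t)$ therefore also has the same law. On instance 0, with probability at least $1-\alpha$, for all $t$,
$$c_t-c^*\ge\frac\epsilon{\mu_0}-\frac\epsilon{\mu_1}\ge\frac2{25}(t_1-t_0)\ge\frac{c_0}k.\qquad∎$$

### A.7 Proof of Theorem 5.1

Fix an epoch and condition on the past, which fixes $a$. Given the preceding rounds and $X_t$, the mean of $Z_t$ telescopes to $\mu_t=\mathbb E[g_L(a)\mid X_t]$. By Lemma A.1,
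$$d_{X_t}(a)\le\mu_t\le d_{X_t}(a)+2N^{-1/3}.$$
The same lemma bounds the conditional second moment of $g_j(a)-g_{j-1}(a)$ by $18\cdot4^{-j}$. Hence that of $Z_t$ is at most $V$.

We have $e^{\pm\psi(z)}\le1\pm z+z^2/2$, and $s_t$ is predictable. Therefore
$$\exp\Big(\sum_{i\le t}s_i\{\lambda\mu_i-\psi(\lambda Z_i)-\lambda^2V/2\}\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $e^\ell$ except with probability $e^{-\ell}$. On that event, for all $t\le N$,
$$\sum_{i\le t}s_i\,d_{X_i}(a)\le G_t+\lambda NV/2+\ell/\lambda=G_t+w.$$

If $s_t=1$, the cumulative gap through round $t$ is at most $G_{t-1}+w+1\le\epsilon t$. If $s_t=0$, the gap does not increase. By induction, it is at most $\epsilon t$ throughout the epoch. Summing over epochs proves the first claim, since $\sum_ne^{-\ell}\le\alpha$.

Now let the queries be i.i.d. The guard predictably replaces $a$ by $0$ and does not affect the learning data. Theorem 4.2 therefore still holds.

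Suppose $\Delta(a)\le\epsilon$, so that $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\epsilon+2N^{-1/3}$. Apply the supermartingale argument with the opposite sign and these conditional means. Except with probability $e^{-\ell}$,
$$G_t\le(\epsilon+2N^{-1/3})\sum_{i\le t}s_i+w\qquad\text{for all }t\le N.$$
Let $b$ be the number of rounds with $s_t=0$, and let $t$ be the last of them. Then
$$\epsilon t<G_{t-1}+w+1\le\epsilon(t-b)+2N^{2/3}+2w+1.$$
Hence $b\le C_\alpha\epsilon^{-1}N^{2/3}\log N$. The guard's audits cost $\rho(L+1)$ expected thinking calls per round, and the exceptional event contributes at most $Ne^{-\ell}\le1$. Epochs with $\Delta(a)>\epsilon$ are already charged in (5).

In total, the guard adds at most $C_\alpha\epsilon^{-1}T^{2/3}\log(2T)$ to (5). Both bounds of Theorem 4.3 absorb this term. ∎
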